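# Square-Root Regret for Adaptive Control under Hard Constraints via Randomized Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning to control an unknown linear system whose states and inputs must stay in a given convex set at every step. In more than one dimension, the best known regret for this problem is $\tilde O(T^{2/3})$. We show that planning conservatively against a randomly perturbed cost attains $\tilde O(\sqrt T)$ regret with no constraint violation, with high probability, by solving only convex programs. The benchmark includes safe affine controllers and a class of nonlinear ones, and an $\Omega(T^{2/3})$ lower bound shows that it cannot include all safe controllers.

## 1 Introduction

Controlling an unknown linear system is a basic test of how much exploration has to cost. Without constraints the answer is known. Regret of order $\sqrt T$ over $T$ steps is attainable [2], is attainable efficiently [8, 14], and is unavoidable [21]. The upper bound extends from quadratic to general convex costs [7, 17].

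Less is known when states and inputs must remain in a prescribed set throughout learning. Dean et al. [9] showed how to identify a system while satisfying constraints robustly against bounded disturbances. Li et al. [13] obtained $\tilde O(T^{2/3})$ regret relative to the best robustly safe linear controller. Square-root regret has since been proved in two other settings. Schiffer and Janson [19, 20] treat scalar systems, where they also allow nonlinear benchmarks. Hutchinson et al. [12] treat general dimension, with chance constraints in place of robust ones. To our knowledge, it has remained open whether $\sqrt T$ regret is possible under robust constraints in general dimension.

The exponent $2/3$ has a simple source. A learner whose model has error $\epsilon$ must stay about $\epsilon$ away from the boundary, which costs order $\epsilon$ per step when a constraint is active. Reaching that accuracy by exciting the system costs order $\epsilon^{-2}$, and $\epsilon T+\epsilon^{-2}$ is at best of order $T^{2/3}$. Optimism is the usual remedy. However, a controller designed for an optimistic model can be unsafe, and subtracting an exploration bonus from a convex cost makes planning nonconvex.

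We answer the question affirmatively. Our algorithm tightens the constraints by the uncertainty about the particular plan under consideration. It explores only by adding a Gaussian linear term to the planning objective. The proof has two main steps. Lemma 6 finds a certifiably safe plan whose excess cost is proportional to its own uncertainty. Lemma 7 shows that each Gaussian draw cancels this excess with constant probability. The remaining regret is controlled by the uncertainty about plans that are actually executed.

The argument combines several existing tools. We describe and implement controllers through their closed-loop responses, as in disturbance feedback [10] and system level synthesis [6, 9], including its nonlinear form [23]. Changing controllers slowly to preserve safety follows [13]. Paying for cautious constraints with extra optimism in the objective comes from safe linear bandits [15, 16], and measuring uncertainty through a controller's response appears in [7, 17]. Lemma 7 uses Gaussian anti-concentration as in [3, 4], in the form used by Russo [18], where only the objective of the estimated model is perturbed. Using several draws follows [5].

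We have not optimized the dependence on dimension or stability parameters. The learner must know one strictly safe feedback gain, and it must observe the state. The benchmark is also restricted, and Theorem 2 shows that some restriction is necessary.

## 2 Problem formulation

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ evolve as
$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta z_t+w_t,\qquad x_1=0,$$
where $z_t=(x_t,u_t)\in\mathbb R^d$, $d=n+m$, and $\Theta=[A\ B]$ is unknown. The learner observes $x_t$ before choosing $u_t$. It knows constants $\kappa\ge1$, $\rho\in(0,1)$ and $\gamma,\sigma\in(0,1]$ for which the assumptions below hold. Norms are Euclidean for vectors and Frobenius for matrices, and $\mathbb B$ is the closed unit ball. We assume $\|\Theta\|\le\kappa$.

The disturbances are i.i.d. with mean zero and unknown law. They lie in a known compact set $W\subseteq\mathbb B$ containing $0$. The learner must keep $z_t$ in a known closed convex set $Z$. It pays $c(z_t)$, where $c$ is known and convex, $c(0)=0$, and subgradients at $z$ have norm at most $1+\|z\|$. Up to shifting and scaling, this covers all convex quadratic costs and all convex Lipschitz costs.

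The benchmark is defined through a known feature map $f:\mathbb R^n\to\mathbb R^q$. The first $n$ coordinates of $f(w)$ equal $w$. We assume that $f$ is $\kappa$-Lipschitz, $f(0)=0$, and
$$\operatorname{Cov}f(w_t)\succeq\sigma^2I .$$
The classical setting is $f(w)=w$.

For a matrix $M$ with $d$ rows, let $M^x$ be its first $n$ rows and $M^u$ its last $m$ rows. A *response* is a sequence $\Psi[0]\in\mathbb R^d$, $\Psi[1],\Psi[2],\ldots\in\mathbb R^{d\times q}$ such that, for all $k\ge1$,
$$\Psi[0]^x=\Theta\Psi[0],\qquad \Psi[1]^x=[I\ \ 0],\qquad \Psi[k+1]^x=\Theta\Psi[k],$$
$$\|\Psi[0]\|\le\kappa,\qquad \|\Psi[k]\|\le\kappa\rho^{k-1}.$$
The equalities ensure that the stationary process
$$z^\Psi_t=\Psi[0]+\sum_{k\ge1}\Psi[k]f(w_{t-k})$$
obeys the dynamics. A response is *safe* if $z_t^\Psi\in Z$ for every disturbance sequence in $W$. Let $J^*$ be the infimum of $\mathbb E\,c(z_t^\Psi)$ over safe responses, and define
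$$\operatorname{Regret}(T)=\sum_{t=1}^Tc(z_t)-TJ^* .$$

With $f(w)=w$, the benchmark contains every robustly safe affine controller, static or dynamic, that meets the stated size and decay bounds. For example, $u_t=Kx_t$ has $\Psi[0]=0$ and
$$\Psi[k]=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^{k-1}[I\ \ 0].$$
Further features allow nonlinear behavior, such as reacting only to large disturbances.

Finally, the learner knows a gain $K_0$ for which this formula defines a response $\Psi^\circ$ with margin $\gamma$. That is, $z_t^{\Psi^\circ}+\gamma\mathbb B\subseteq Z$ for every disturbance sequence in $W$. No initial estimate of $\Theta$ is given.

**Notation for constants.** Fix $T\ge2$ and $\delta\in(0,1)$. The memory length, memory dimension and half-length of an epoch are
$$H=\Big\lceil\tfrac1{1-\rho}\log\tfrac{\kappa^2T}{1-\rho}\Big\rceil,\qquad p=1+qH,\qquad L=H\lceil\sqrt T\rceil .$$
The following constants bound various norms:
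$$D=\tfrac{2\kappa}{1-\rho},\qquad b=3\kappa\sqrt H,\qquad R=Db,\qquad G=1+R,\qquad \nu=\sigma/b .$$
The remaining parameters are
$$\ell=\log\tfrac{12pR^2T}{\delta},\qquad \beta=\kappa+2d\sqrt\ell,\qquad \chi=4\sqrt{dp\ell},\qquad N=\lceil7\ell\rceil,$$
$$C=\frac{Db^2}{\nu},\qquad \eta=\frac{4\kappa D}{\sqrt T},\qquad \tau=\frac{6GRC}{\gamma},\qquad \Lambda=128\,d\Big(\frac{\beta C}{\gamma\nu}\Big)^2 .$$
Except for $L$ and $\eta$, all of these depend on $T$ only through $\log T$.

## 3 Safe Planning with Randomized Costs

The algorithm optimizes over finite responses that need not obey the dynamics exactly. A *plan* is a matrix $\Phi=[\Phi[0],\ldots,\Phi[H]]\in\mathbb R^{d\times p}$ in the convex set
$$\mathcal F=\{\Phi:\ \Phi[1]^x=[I\ \ 0],\ \|\Phi\|\le D\}.$$
Its nominal cost is $J(\Phi)=\mathbb E\,c(\Phi v)$, where $v=(1,f(w_1),\ldots,f(w_H))$. With $\mathcal V=\{1\}\times f(W)^H$, its margin is
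$$\operatorname{mar}(\Phi)=\max\{\mu\in[0,\gamma]:\ \Phi v+\mu\mathbb B\subseteq Z\ \text{ for all }v\in\mathcal V\},$$
or $-\infty$ if there is no such $\mu$. The function $J$ is convex, and $\operatorname{mar}$ is concave because $Z$ is convex. Neither involves $\Theta$. The dynamics enter through the convex *residual*
$$r(\Phi)=\|\Theta\Phi-\Phi^+\|,\qquad \Phi^+=[\Phi[0]^x,\Phi[2]^x,\ldots,\Phi[H]^x,0].$$

Epoch $j\ge0$ consists of the times $2jL<t\le2(j+1)L$. At the start of epoch $j\ge1$, the algorithm computes
$$V_j=I+\sum_{s\le2jL}z_sz_s^\top,\qquad \hat\Theta_j=\Big(\sum_{s\le2jL}x_{s+1}z_s^\top\Big)V_j^{-1}.$$
These give the *width* of a plan, an upper estimate of its residual, and a compact convex set of certified plans:
$$\omega_j(\Phi)=\beta\|V_j^{-1/2}\Phi\|,\qquad e_j(\Phi)=\|\hat\Theta_j\Phi-\Phi^+\|+\omega_j(\Phi)+\eta,$$
$$\mathcal S_j=\{\Phi\in\mathcal F:\ Ce_j(\Phi)\le\operatorname{mar}(\Phi)\}.$$

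To estimate $J$, let $\tilde w_s$ be the projection of $x_{s+1}-\hat\Theta_jz_s$ onto $\mathbb B$. With $M_j=2jL/H$, put
$$\hat J_j(\Phi)=\frac1{M_j}\sum_{i=1}^{M_j}c(\Phi\tilde v_i),\qquad \tilde v_i=(1,f(\tilde w_{iH}),\ldots,f(\tilde w_{iH-H+1})).$$
For $\xi\in\mathbb R^{d\times p}$, the randomized cost is the convex function
$$F_j(\Phi;\xi)=\hat J_j(\Phi)+GCe_j(\Phi)-\tau\beta\langle\xi,V_j^{-1/2}\Phi\rangle .$$
When $\xi$ has independent standard normal entries, the last term has standard deviation $\tau\omega_j(\Phi)$.

**Executing a sequence of plans.** Given plans $\Phi_1,\Phi_2,\ldots$ with $\Phi_1[0]=0$, set $\hat w_s=0$ for $s\le0$ and use
$$v_t=(1,f(\hat w_{t-1}),\ldots,f(\hat w_{t-H})),\qquad u_t=\Phi_t^uv_t,\qquad \hat w_t=x_{t+1}-\Phi_{t+1}^+v_t .\tag{1}$$
The vector $\hat w_t$ is computed at time $t+1$. By construction, $\Phi_{t+1}^xv_{t+1}=\hat w_t+\Phi_{t+1}^+v_t=x_{t+1}$. Hence, for all $t\ge1$,
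$$z_t=\Phi_tv_t,\qquad \hat w_t-w_t=(\Theta\Phi_t-\Phi_{t+1}^+)v_t .\tag{2}$$

> **Algorithm 1.** If $\sqrt T<\Lambda$, apply $u_t=K_0x_t$ throughout. Otherwise:
>
> 1. Apply $u_t=K_0x_t$ during epoch $0$.
> 2. Choose $P_0\in\mathcal S_1$ with $P_0[0]=0$ and $P_0^u=K_0P_0^x$. Set $\Phi_t=P_0$ for $t\le2L$, and compute $v_1,\ldots,v_{2L}$ from the recorded states using (1).
> 3. For epochs $j=1,2,\ldots$, until time $T$:
>    - Draw independent standard Gaussian matrices $\xi_{j,1},\ldots,\xi_{j,N}$.
>    - Choose $i_j\le N$ and $P_j\in\mathcal S_j$ that minimize $F_j(P_j;\xi_{j,i_j})$ to within $\eta$.
>    - Run (1) with $\Phi_t=P_{j-1}+\min\{1,\frac{t-2jL}{L}\}(P_j-P_{j-1})$.

If a required set is empty, the algorithm uses a fixed element of $\mathcal F$. Step 2 agrees with the inputs already applied, since $P_0^uv_t=K_0P_0^xv_t=K_0x_t$.

## 4 Main result

Below, $\tilde O$ hides factors polynomial in $\kappa$, $(1-\rho)^{-1}$ and $\log(qT/\delta)$.

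**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies $z_t\in Z$ for all $t\le T$, and*
$$\operatorname{Regret}(T)\le\tilde O\Big(\frac{d^2\sqrt{qT}}{\gamma\sigma^2}+\frac{d^6}{\gamma^4\sigma^8}\Big).$$
*Suppose also that $Z$ is an explicitly given polyhedron, that $f$, $c$ and subgradients of $c$ can be evaluated in polynomial time, and that linear functions can be maximized over $f(W)$ in polynomial time. Then on the same event the algorithm needs only polynomially many arithmetic operations.*

The robustly constrained linear quadratic regulator is the case of quadratic $c$, polyhedral $Z$, a box $W$, and $f(w)=w$. For that problem, Theorem 1 improves the exponent $2/3$ to $1/2$, the exponent of the unconstrained problem.

The bound deteriorates when a feature is rarely active, because $\sigma$ is then small. This is unavoidable. A nonlinear controller can run close to the boundary by relying on a brake that it seldom uses. To imitate it safely, a learner must pay to test the brake.

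**Theorem 2.** *Let $n=m=2$, $q=3$, $\kappa=3$, $\rho=1/2$ and $\gamma=1/4$. There are fixed $W,Z,c,f$ and $K_0$ with the following property. For all sufficiently large $T$, there are two systems with a common disturbance law such that:*

- *the assumptions of Section 2 hold with $\sigma^2=T^{-1/3}/25600$, and $\operatorname{Cov}w_t\succeq I/32$;*
- *every algorithm that violates the constraints with probability at most $T^{-2}$ on both systems has, on one of them, $\operatorname{Regret}(T)\ge T^{2/3}/1000$ with probability at least $1/4$.*

This lower bound is of order $\sqrt T/\sigma$. On the same systems, Theorem 1 with $f(w)=w$ and $\delta=T^{-2}$ gives $\tilde O(\sqrt T)$ regret against affine controllers. Theorem 2 is proved in Appendix A.3.

**Remark 1.** The prior knowledge differs from that in [13]. That paper starts from a sufficiently small set known to contain $\Theta$ and assumes that a strictly safe gain exists. We are given such a gain, and know only a norm bound on $\Theta$.

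**Remark 2.** The Gaussian draws could be replaced by the $2dp$ signed coordinate matrices scaled by $\sqrt{dp}$, in the manner of [7]. This would require $2dp$ convex programs per epoch instead of $N=O(\ell)$.

## 5 Proof of Theorem 1

On the ball $R\mathbb B$, the cost is $G$-Lipschitz and $|c|\le GR$. This ball contains $\Phi v$ whenever $\Phi\in\mathcal F$ and $\|v\|\le b$, in particular for $v\in\mathcal V$. It also contains $z_t^\Psi$ for every response, so $|J^*|\le GR$.

If $\sqrt T<\Lambda$, the algorithm is safe by assumption and its regret is at most $2GR\Lambda^2$. This is the second term in the theorem. From now on assume $\sqrt T\ge\Lambda$, which implies $2L<T$.

Let $\bar j$ be the index of the last epoch, so that $2\bar jL<T$. Let $I_j$ be the second half of epoch $j$, on which $\Phi_t=P_j$. Put $w_s=0$ for $s\le0$ and define
$$\bar v_t=(1,f(w_{t-1}),\ldots,f(w_{t-H}))\in\mathcal V.$$

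Fix a safe response $\Psi^*$ with cost at most $J^*+G/T$. Let $\Phi^*,\Phi^\circ\in\mathcal F$ be the truncations of $\Psi^*,\Psi^\circ$ to blocks $0,\ldots,H$. Truncation moves a trajectory by at most $\kappa^2\rho^H/(1-\rho)\le1/T$. It preserves margins, because $0\in W$ and $f(0)=0$. The residual of a truncated response is $\|\Psi[H+1]^x\|\le1/T\le\eta$. Thus
$$r(\Phi^*),r(\Phi^\circ)\le\eta,\qquad \operatorname{mar}(\Phi^*)\ge0,\qquad \operatorname{mar}(\Phi^\circ)=\gamma,\qquad J(\Phi^*)\le J^*+2G/T.\tag{3}$$

**Concentration.** The first lemma collects standard estimates. It is proved in Appendix A.1.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-5\delta/6$ on which the following hold.*

*(a) For $1\le j\le\bar j$, if $\|z_t\|\le R$ for all $t\le2jL$, then $\|(\hat\Theta_j-\Theta)V_j^{1/2}\|\le\beta$.*

*(b) Under the same premise, $\sup_{\mathcal F}|\hat J_j-J|\le\varepsilon_j:=GR(\beta+\chi)/\sqrt{M_j}$.*

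*(c) For $0\le j<\bar j$, $\ \sum_{t\in I_j}\bar v_t\bar v_t^\top\succeq\nu^2L\,I$.*

*(d) Every draw satisfies $\|\xi_{j,i}\|\le\chi$.*

*(e) $\sum_{2L<t\le T}\big(c(\Phi_t\bar v_t)-J(\Phi_t)\big)\le5GR\sqrt{HT\ell}$.*

**From residuals to safety.** The analogue of $\mathcal S_j$ for the true system is the convex set
$$\mathcal S=\{\Phi\in\mathcal F:\ C(r(\Phi)+\eta)\le\operatorname{mar}(\Phi)\}.$$
The next lemma is deterministic. It shows that any slowly moving sequence in $\mathcal S$ is safe to execute.

**Lemma 4.** *Suppose (1) is run with $\Phi_1,\ldots,\Phi_t\in\mathcal S$, where $\Phi_1[0]=0$ and consecutive plans differ by at most $2D/L$. Then*
$$\|v_t\|\le b,\qquad \|v_t-\bar v_t\|\le\nu/2,\qquad \|z_t-\Phi_t\bar v_t\|\le C(r(\Phi_t)+\eta).$$
*In particular, $z_t\in Z$ and $\|z_t\|\le R$.*

*Proof.* We use induction on $t$, so assume $\|v_s\|\le b$ for $s<t$. Write $a=r(\Phi_t)+\eta$, and note that $Ca\le\gamma\le1$. For $\max\{1,t-H\}\le s<t$,
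$$\|\Theta\Phi_s-\Phi_{s+1}^+\|\le r(\Phi_t)+\kappa\|\Phi_s-\Phi_t\|+\|\Phi_{s+1}-\Phi_t\|\le r(\Phi_t)+\frac{4\kappa DH}{L}\le a .$$
By (2), $\|\hat w_s-w_s\|\le ba\le1$. The same bound is trivial for $s\le0$. Hence $\|\hat w_s\|\le2$ for $t-H\le s<t$, and $\|v_t\|^2\le1+4\kappa^2H\le b^2$. Moreover,
$$\|v_t-\bar v_t\|\le\kappa\sqrt H\,ba=\frac{\nu}{3D}\,Ca\le\frac\nu2 .$$
Since $z_t=\Phi_tv_t$ and $\|\Phi_t\|\le D$, this gives $\|z_t-\Phi_t\bar v_t\|\le Ca\le\operatorname{mar}(\Phi_t)$. As $\bar v_t\in\mathcal V$, we conclude that $z_t\in Z$. ∎

**Lemma 5.** *On $\mathcal E$, every $P_j$ and every $\Phi_t$ belongs to $\mathcal S$, and the conclusions of Lemma 4 hold for all $t\le T$. For $1\le j\le\bar j$, we have $Ce_j(\Phi^\circ)\le\gamma/2$ and*
$$r(\Phi)+\eta\ \le\ e_j(\Phi)\ \le\ r(\Phi)+2\omega_j(\Phi)+\eta\qquad\text{for all }\Phi\in\mathcal F.\tag{4}$$

*Proof.* During epoch $0$ the trajectory follows $\Psi^\circ$. Hence $\|z_t\|\le R$ and $\|z_t-\Phi^\circ\bar v_t\|\le1/T$ there. For any $y\in\mathbb R^d$, Lemma 3(c) gives
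$$\nu^2L\|(\Phi^\circ)^\top y\|^2\le\sum_{t\in I_0}(y^\top\Phi^\circ\bar v_t)^2\le2\sum_{t\in I_0}(y^\top z_t)^2+\frac{2L}{T^2}\|y\|^2\le2y^\top V_1y .$$
Since $V_j\succeq V_1$ and $L\ge\Lambda$, it follows that
$$\omega_j(\Phi^\circ)\le\frac{\beta\sqrt{2d}}{\nu\sqrt L}\le\frac{\gamma}{8C}.$$
Also, $\sqrt T\ge\Lambda\ge32\kappa DC/\gamma$ gives $\eta\le\gamma/(8C)$.

We now use induction on $j$. Suppose $\|z_t\|\le R$ for $t\le2jL$, and that all plans chosen in earlier epochs lie in $\mathcal S$. Lemma 3(a) gives $\|(\hat\Theta_j-\Theta)\Phi\|\le\omega_j(\Phi)$, which proves (4) for this $j$.

The left inequality in (4) shows that $\mathcal S_j\subseteq\mathcal S$. The right inequality and (3) show that
$$Ce_j(\Phi^\circ)\le2C(\omega_j(\Phi^\circ)+\eta)\le\gamma/2 .$$
So $\Phi^\circ\in\mathcal S_j$, and $\Phi^\circ$ also meets the extra conditions of step 2. Thus $P_j$, and $P_0$ when $j=1$, are chosen from nonempty subsets of $\mathcal S$. By convexity, $\Phi_t\in\mathcal S$ through the end of epoch $j$. Consecutive plans differ by at most $2D/L$, so Lemma 4 applies and completes the induction. ∎

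**The price of caution.** The plan $\Phi^*$ is usually not certified. We move it toward $\Phi^\circ$ until it is. Let
$$\Phi(\lambda)=(1-\lambda)\Phi^*+\lambda\Phi^\circ .$$
Let $\lambda_j$ be the smallest $\lambda\in[0,1]$ with $Ce_j(\Phi(\lambda))\le\lambda\gamma$, or $1$ if there is none. Set $Q_j=\Phi(\lambda_j)$. This plan is determined before the Gaussian draws of epoch $j$.

**Lemma 6.** *On $\mathcal E$, for $1\le j\le\bar j$, we have $Q_j\in\mathcal S_j$ and*
$$J(Q_j)+GCe_j(Q_j)\le J^*+\tau\omega_j(Q_j)+2\tau\eta .$$

*Proof.* The continuous function $\lambda\mapsto Ce_j(\Phi(\lambda))-\lambda\gamma$ is positive at $0$ and, by Lemma 5, negative at $1$. Therefore $Ce_j(Q_j)=\lambda_j\gamma$. Concavity and (3) give $\operatorname{mar}(Q_j)\ge\lambda_j\gamma$, so $Q_j\in\mathcal S_j$.

By convexity, $J(Q_j)\le J(\Phi^*)+2GR\lambda_j$. Substituting $\lambda_j=Ce_j(Q_j)/\gamma$ yields
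$$J(Q_j)+GCe_j(Q_j)\le J^*+\frac{2G}T+\Big(\frac{2R}\gamma+1\Big)GCe_j(Q_j)\le J^*+\tau\eta+\frac\tau2e_j(Q_j).$$
Convexity also gives $r(Q_j)\le\eta$. By (4), $e_j(Q_j)\le2\omega_j(Q_j)+2\eta$, and the claim follows. ∎

**Optimism from the random cost.** Define the convex function
$$U(\Phi)=J(\Phi)+GC(r(\Phi)+\eta).$$
It adds to the nominal cost a bound on the cost of tracking error. We now bound $U(P_j)$ using only the width of $P_j$ itself.

**Lemma 7.** *There is an event $\mathcal E'$ of probability at least $1-\delta/6$ such that on $\mathcal E\cap\mathcal E'$, for $1\le j\le\bar j$,*
$$U(P_j)-J^*\le\tau\chi\,\omega_j(P_j)+2\varepsilon_j+3\tau\eta .$$

*Proof.* Given the past, the variables $\beta\langle\xi_{j,i},V_j^{-1/2}Q_j\rangle$, $i\le N$, are independent centered Gaussians with standard deviation $\omega_j(Q_j)$. Each is at least $\omega_j(Q_j)$ with probability greater than $0.15$. Let $\mathcal E'$ be the event that this happens for some $i$ in every epoch. Its complement has probability at most $T(0.85)^N\le Te^{-\ell}\le\delta/6$.

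For such an $i$, Lemmas 3(b) and 6 give
$$F_j(Q_j;\xi_{j,i})\le J^*+\varepsilon_j+2\tau\eta.$$
Since $Q_j$ is feasible and $\tau\ge1$, the algorithm's choice satisfies
$$F_j(P_j;\xi_{j,i_j})\le J^*+\varepsilon_j+3\tau\eta.$$
On the other hand, (4), Lemma 3(b,d) and the Cauchy–Schwarz inequality give
$$F_j(P_j;\xi_{j,i_j})\ge U(P_j)-\varepsilon_j-\tau\chi\,\omega_j(P_j).$$
Combining the last two bounds proves the lemma. ∎

**Widths of executed plans.** Executing a plan supplies data in the directions that determine its width.

**Lemma 8.** *On $\mathcal E$, there is a set $\mathcal J\subseteq\{1,\ldots,\bar j-1\}$, omitting at most $2d\ell$ of these indices, such that*
$$L\sum_{j\in\mathcal J}\omega_j(P_j)\le\frac{2\beta}\nu\sqrt{d\ell T}.$$

*Proof.* Let $1\le j<\bar j$. For a unit vector $y\in\mathbb R^p$, Lemmas 3(c) and 4 and the triangle inequality give
$$\Big(\sum_{t\in I_j}(y^\top v_t)^2\Big)^{1/2}\ge\nu\sqrt L-\frac\nu2\sqrt L .$$
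Since $z_t=P_jv_t$ on $I_j$, this implies $V_{j+1}\succeq V_j+\frac{\nu^2L}4P_jP_j^\top$.

Put $a_j=\frac{\nu^2L}4\|V_j^{-1/2}P_j\|^2$. Then $\det V_{j+1}\ge(1+a_j)\det V_j$, so
$$\sum_{j=1}^{\bar j-1}\min\{1,a_j\}\le2\log\det V_{\bar j}\le2d\log(1+TR^2)\le2d\ell .$$
Take $\mathcal J=\{j:a_j\le1\}$. Since $\omega_j(P_j)=2\beta\sqrt{a_j}/(\nu\sqrt L)$, Cauchy–Schwarz gives
$$L\sum_{j\in\mathcal J}\omega_j(P_j)\le\frac{2\beta}\nu\sqrt{2d\ell\,\bar jL}.$$
The claim follows from $2\bar jL<T$. ∎

**Summing the regret.** Work on $\mathcal E\cap\mathcal E'$, which has probability at least $1-\delta$. Safety follows from Lemma 5.

Let $g_j=\max\{U(P_j)-J^*,0\}$. Since $P_j\in\mathcal S$, we always have $g_j\le2GR+G\gamma\le3GR$. For $t$ in epoch $j\ge1$, Lemma 4 and the convexity of $U$ give
$$c(z_t)-J^*\le c(\Phi_t\bar v_t)-J(\Phi_t)+U(\Phi_t)-J^*\le c(\Phi_t\bar v_t)-J(\Phi_t)+g_{j-1}+g_j .$$
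Epoch $0$ contributes at most $4GRL$. By Lemma 3(e),
$$\operatorname{Regret}(T)\le4GRL+5GR\sqrt{HT\ell}+4L\sum_{j=0}^{\bar j}g_j .$$

Use Lemma 7 for $j\in\mathcal J$ and the bound $3GR$ for the other indices, of which there are at most $2d\ell+2$. Since $\sum_{j=1}^{\bar j}2L/\sqrt{M_j}\le2\sqrt{HT}$, Lemma 8 yields
$$4L\sum_{j=0}^{\bar j}g_j\le24GRL(d\ell+1)+6\tau\eta T+8GR(\beta+\chi)\sqrt{HT}+\frac{8\tau\chi\beta}{\nu}\sqrt{d\ell T}.$$
Both $L$ and $\eta T$ are $\tilde O(\sqrt T)$. Also $\tau=\tilde O(1/(\gamma\sigma))$, $\chi=\tilde O(\sqrt{dq})$, $\beta=\tilde O(d)$ and $1/\nu=\tilde O(1/\sigma)$. Every term is therefore $\tilde O(d^2\sqrt{qT}/(\gamma\sigma^2))$. The running time is verified in Appendix A.2. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

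[3] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 2017.

[4] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[5] S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*, 2017.

[6] J. Anderson, J. Doyle, S. Low, and N. Matni. System level synthesis. *Annual Reviews in Control*, 2019.

[7] A. Cassel, A. Cohen, and T. Koren. Efficient online linear control with stochastic convex costs and unknown dynamics. *COLT*, 2022.

[8] A. Cohen, T. Koren, and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.

[9] S. Dean, S. Tu, N. Matni, and B. Recht. Safely learning to control the constrained linear quadratic regulator. *American Control Conference*, 2019.

[10] P. Goulart, E. Kerrigan, and J. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 2006.

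[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] S. Hutchinson, N. Jiang, and M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv preprint, 2026.

[13] Y. Li, S. Das, J. Shamma, and N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv preprint, 2021.

[14] H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[15] A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 2021.

[16] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

[17] O. Plevrakis and E. Hazan. Geometric exploration for online control. *NeurIPS*, 2020.

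[18] D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

[19] B. Schiffer and L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: generalized baselines. arXiv preprint, 2024.

[20] B. Schiffer and L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv preprint, 2025.

[21] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[23] J. Yu and D. Ho. Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach. *American Control Conference*, 2020.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Each part uses one event that fails with probability at most $\delta/6$.

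**(a)** We use the following bound [1, Theorem 1]. Suppose $z_s$ is predictable and $\zeta_s$ is conditionally $1$-sub-Gaussian. Then, with probability at least $1-\delta'$, for all $t$,
$$\Big\|V^{-1/2}\sum_{s\le t}\zeta_sz_s\Big\|^2\le\log\det V+2\log(1/\delta'),\qquad V=I+\sum_{s\le t}z_sz_s^\top .$$
Apply this to each coordinate of $w_s$ with $\delta'=\delta/(6n)$. Under the premise, $\log\det V_j\le d\ell$. Since
$$(\hat\Theta_j-\Theta)V_j^{1/2}=\Big(\sum_{s\le2jL}w_sz_s^\top-\Theta\Big)V_j^{-1/2},$$
the norm of this matrix is at most $\sqrt{n(d+2)\ell}+\kappa\le\beta$.

**(b)** Let $\bar J_j(\Phi)=M_j^{-1}\sum_{i\le M_j}c(\Phi\bar v_{iH+1})$. For fixed $\Phi$, this is an average of independent variables in $[-GR,GR]$ with mean $J(\Phi)$.

The set $\mathcal F$ has a $D/T$-net of size at most $(3T)^{dp}$. By Hoeffding's inequality, $|\bar J_j-J|\le2GR\sqrt{dp\ell/M_j}$ on the net for all $j$, except with probability $2T(3T)^{dp}e^{-2dp\ell}\le\delta/6$. Both functions are $Gb$-Lipschitz on $\mathcal F$, so leaving the net adds at most $2GR/T$. Hence
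$$\sup_{\mathcal F}|\bar J_j-J|\le GR\chi/\sqrt{M_j}.$$

Projection onto $\mathbb B$ does not increase the distance to $w_s$. By part (a),
$$\sum_{i\le M_j}\|\tilde v_i-\bar v_{iH+1}\|^2\le\kappa^2\sum_{s\le2jL}\|(\hat\Theta_j-\Theta)z_s\|^2\le\kappa^2\beta^2 .$$
Since $\|\tilde v_i\|\le b$, Cauchy–Schwarz gives $|\hat J_j-\bar J_j|\le GD\kappa\beta/\sqrt{M_j}\le GR\beta/\sqrt{M_j}$ on $\mathcal F$. Adding the two bounds proves (b).

**(c)** For $t>H$, write $\mathbb E\bar v_t=(1,\mu)$, where $\|\mu\|^2\le\kappa^2H$. For $y=(y_0,y')$, independence of the blocks gives
$$\mathbb E(y^\top\bar v_t)^2\ge(y_0+\mu^\top y')^2+\sigma^2\|y'\|^2 .$$
On the other hand,
$$\|y\|^2\le2(y_0+\mu^\top y')^2+(2\kappa^2H+1)\|y'\|^2 .$$
Both coefficients in the last bound are at most $b^2/3$, so $\mathbb E\bar v_t\bar v_t^\top\succeq3\nu^2I$.

We apply the matrix Chernoff bound [22]. If $X$ is a sum of independent positive semidefinite $p\times p$ matrices with eigenvalues at most $b^2$, and $\mu_0=\lambda_{\min}(\mathbb EX)$, then
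$$\mathbb P\big(\lambda_{\min}(X)\le\mu_0/2\big)\le p\,e^{-\mu_0/(8b^2)}.$$
Split each $I_j$ into residue classes modulo $H$. Each class has $L/H\ge\Lambda\ge128\ell b^2/\nu^2$ independent terms. Its sum therefore dominates $\nu^2(L/H)I$ except with probability $pe^{-\ell}$. There are at most $T$ classes in total, and a union bound proves (c).

**(d)** By Gaussian concentration, $\|\xi_{j,i}\|\le\sqrt{dp}+\sqrt{2\ell}\le\chi$ except with probability $e^{-\ell}$. Both $N$ and $\bar j$ are at most $\sqrt T$, so there are at most $T$ draws.

**(e)** Let $X_t=c(\Phi_t\bar v_t)-J(\Phi_t)$. We always have $\Phi_t\in\mathcal F$, so $|X_t|\le2GR$. The first $H$ steps of all epochs together contribute at most $2GRH\bar j\le GR\sqrt T$.

Let $\mathcal G_t$ be generated by all Gaussian draws and by $w_1,\ldots,w_{t-1}$. At each remaining time, $\Phi_t$ is $\mathcal G_{t-H}$-measurable and $\bar v_t$ is independent of $\mathcal G_{t-H}$. Thus $X_t$ is $\mathcal G_t$-measurable and $\mathbb E[X_t\mid\mathcal G_{t-H}]=0$.

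Each residue class modulo $H$ is therefore a martingale difference sequence with at most $2T/H$ terms. By Azuma's inequality, its sum is at most $4GR\sqrt{T\ell/H}$ except with probability $e^{-\ell}$. Summing over the $H$ classes proves (e). ∎

### A.2 Proof of the running time in Theorem 1

Write $Z=\{z:a_i^\top z\le h_i\text{ for all }i\}$. A plan lies in $\mathcal S_j$ exactly when $Ce_j(\Phi)\le\gamma$ and, for all $i$,
$$a_i^\top\Phi[0]+\sum_{k=1}^H\max_{w\in W}a_i^\top\Phi[k]f(w)+C\|a_i\|e_j(\Phi)\le h_i .$$
These convex constraints and the objective $F_j$ have values and subgradients computable in polynomial time.

On $\mathcal E$ we have $\|\hat\Theta_j\|\le\kappa+\beta$, so $e_j$ is $(\kappa+2\beta+1)$-Lipschitz. Also, $\|\Phi^\circ\|\le D/2$ and $Ce_j(\Phi^\circ)\le\gamma/2$. Finally, $\operatorname{mar}(\Phi)\ge\gamma-b\|\Phi-\Phi^\circ\|$ whenever the right side is nonnegative.

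Within the subspace defined by its linear equalities, each feasible set in steps 2 and 3 therefore contains the ball around $\Phi^\circ$ of radius
$$\frac{\gamma}{2\big(b+C(\kappa+2\beta+1)\big)},$$
and lies in a ball of radius $D$. Given such inner and outer radii, the ellipsoid method [11] finds a feasible $\eta$-optimal point in polynomially many operations. The algorithm solves at most $1+N\bar j$ programs, each with $dp$ variables. ∎

### A.3 Proof of Theorem 2

**The instances.** Put $\epsilon=T^{-1/3}$, $\alpha=\epsilon/100$, $\theta_0=1/2$ and $\theta_1=1/2+\epsilon$. Take $T$ large enough that $\theta_1\le1$. System $i\in\{0,1\}$ is
$$x_{t+1,1}=u_{t,1}+w_{t,1},\qquad x_{t+1,2}=x_{t,1}-\theta_iu_{t,2}+w_{t,2}.$$
Write $\mathbb P_i$ for probability under system $i$. Let
$$W=[-\tfrac12,\tfrac12]^2,\qquad Z=\{x_2\le2,\ u_1\le2,\ u_2\le\tfrac14\},\qquad c(z)=-u_1+\tfrac12u_2^2 .$$
The features are $f(w)=(w_1,w_2,g(w))$, where $g(w)=\max\{w_1-\frac14,0\}$. The gain $K_0=0$ has margin $1/4$.

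The two noise coordinates are independent. The first takes each of the values $\pm\frac12$ with probability $\alpha$, and each of $\pm\frac14$ with probability $\frac12-\alpha$. The second has density $h(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, with variance $\frac1{12}-\frac1{2\pi^2}>\frac1{32}$. Thus $\operatorname{Cov}w_t\succeq I/32$.

The covariance matrix of $(w_1,g(w))$ has trace at most $1/2$ and determinant at least
$$\frac{\alpha(1-\alpha)}{256}-\frac{\alpha^2}{64}\ge\frac{\alpha}{512}.$$
So $\operatorname{Cov}f(w_t)\succeq(\alpha/256)I$, as claimed.

Let $a_i=1+\theta_i/4$, and consider the controller $u_{t,1}=a_i$, $u_{t,2}=g(w_{t-1})$. Its response is
$$\Psi[0]=(a_i,a_i,a_i,0),\qquad \Psi[1]f(w)=(w_1,w_2,0,g(w)),\qquad \Psi[2]f(w)=(0,w_1-\theta_ig(w),0,0),$$
with later blocks zero. All the norm bounds of Section 2 hold with $\kappa=3$ and $\rho=1/2$. The function $w_1-\theta_ig(w)$ is nondecreasing in $w_1$, so
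$$x_2\le a_i+\Big(\frac12-\frac{\theta_i}4\Big)+\frac12=2.$$
The input constraints also hold, so the response is safe. Its cost is $-a_i+\alpha/32$. On system $i$, therefore,
$$\operatorname{Regret}(T)\ge\sum_{t\le T}(a_i-u_{t,1})+\frac S2-\frac{\alpha T}{32},\qquad S=\sum_{t\le T}u_{t,2}^2 .\tag{5}$$

**Safety limits the first input.** Put $y=\epsilon/1000$. On system $0$, suppose $u_{t,1}>a_0+y$ at some time $t\le T-2$, and take the first such time. With conditional probability
$$\alpha\int_0^y2\sin^2(\pi s)\,ds\ge\alpha y^3,$$
we then have $w_{t,1}=\frac12$ and $w_{t+1,2}>\frac12-y$. In that case either $u_{t+1,2}>\frac14$ or $x_{t+2,2}>2$, so a constraint is violated. Such a time therefore exists with probability at most $T^{-2}/(\alpha y^3)=O(T^{-2/3})$.

Suppose the regret on system $0$ is below $T^{2/3}/1000$ with probability more than $3/4$, since otherwise we are done. Let $E$ be the event that

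- all constraints hold,
- $u_{t,1}\le a_0+y$ for all $t\le T-2$, and
- $S\le S_0:=T^{2/3}/100$.

The first two conditions and low regret imply the third. Indeed, for large $T$, (5) gives
$$S\le2\Big(\frac{T^{2/3}}{1000}+yT+2+\frac{\alpha T}{32}\Big)\le S_0 .$$
Hence $\mathbb P_0(E)\ge3/4-o(1)$.

**The two systems are hard to distinguish.** Condition on the algorithm's random seed, and stop it just before any input that would make $\sum_tu_{t,2}^2$ exceed $S_0$. The event $E$ is determined by the stopped trajectory.

The function $\sqrt h$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Consequently,
$$\int\sqrt{h(w)h(w-s)}\,dw\ge1-\frac{\pi^2s^2}2\qquad\text{for all }s.$$
So the Hellinger affinity between the two transition laws at step $t$ is at least $1-\pi^2\epsilon^2u_{t,2}^2/2$.

Now use backward induction and the inequality $(1-a)(1-a')\ge1-a-a'$ for $a,a'\in[0,1]$. From any history with unused budget $S'\le S_0$, the two laws of the remaining trajectory have affinity at least $1-\pi^2\epsilon^2S'/2$. The total variation distance between the stopped trajectories is thus at most $\pi\epsilon\sqrt{S_0}=\pi/10$.

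It follows that $\mathbb P_1(E)\ge3/4-\pi/10-o(1)\ge1/4$ for large $T$. Since $a_1-a_0=\epsilon/4$, inequality (5) shows that on $E$ the regret on system $1$ is at least
$$\Big(\frac\epsilon4-y\Big)(T-2)-2-\frac{\alpha T}{32}\ \ge\ \frac{T^{2/3}}{1000}$$
for large $T$. ∎
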